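# The number of copies needed to activate genuine multipartite Rains entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract**—The regularized genuine multipartite Rains entanglement (GMRE) is an upper bound on the asymptotic rate of GHZ distillation. We ask how early this regularization can be truncated. For every large $k$, we construct a state of $k$ parties, holding one qubit each, such that $k^{2-o(1)}$ copies are biseparable and so have zero GMRE. Nevertheless, completely PPT-preserving channels distill GHZ states from it at rate $1-o(1)$, where $1$ is the largest possible rate. The exponent $2$ is optimal: for large $k$, every $k$-qubit state whose rate under these channels is at least $1/2$ has positive GMRE on $3k^2$ copies. For distillation by local operations and classical communication, we obtain rate $1-o(1)$ together with $k^{1-o(1)}$ biseparable copies, and we leave the optimal exponent open.

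**Index Terms**—Genuine multipartite entanglement, activation, Rains relative entropy, GHZ distillation, locally decodable codes.

## I. Introduction

**Background and motivation**: Murray, Bhattacharya, Cerezo, Lyu, and Wilde [1] defined the GMRE $R(\rho)$ and proved that $\liminf_n R(\rho^{\otimes n})/n$ bounds the asymptotic GHZ-distillable entanglement. The obstacle to removing the limit is activation: several copies of a biseparable state can have genuine multipartite entanglement (GME) [3], [4]. Their later paper [2] gives single-letter bounds, but in terms of quantities that are not measures of GME. It is therefore natural to ask how many copies the GMRE itself needs before it says anything about the distillation rate.

The closest earlier result is due to Palazuelos and de Vicente [5]. They proved that every state entangled across all bipartitions eventually activates, and that the number of copies can be arbitrarily large. Their examples are obtained by approaching a separable state, so they leave open whether highly distillable states activate quickly. At fixed noise, large networks of noisy pairs are biseparable if they are trees [6] or have sublogarithmic degree [7]. Bounding the number of copies needed for activation is posed as a problem in [5] and [8].

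**Summary of contributions**: Consider $k$-qubit states whose GHZ rate under completely PPT-preserving channels is at least $1/2$. We show that the worst-case number of copies needed for activation is $k^{2-o(1)}$ (Corollary 12). The lower bound holds even at rate $1-o(1)$, and the copies are exactly biseparable (Theorem 8). It thus applies to every measure or witness of GME, including the Rényi variants in [1]. A simpler construction gives $k^{1-o(1)}$ copies when the distillation must use local operations and classical communication (LOCC). The upper bound follows from a finite-letter inequality valid for all finite-dimensional states (Theorem 11).

The idea of the main construction is to regard a bipartition as a bit string. We build states that are entangled across a bipartition exactly when this string satisfies a chosen linear congruence. Some congruences entangle every bipartition outside a locally decodable code. Each remaining bipartition is entangled in only about one copy out of $k$, but local decoding makes it carry about $k$ ebits in that copy. A covering argument shows that about $k^2$ copies are needed to reach them all.

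## II. Preliminaries

All systems are finite dimensional. A *cut* is a bipartition of the parties. We fix one party and identify a cut with its side $S$ that does not contain that party, so $k$ parties have $2^{k-1}-1$ cuts. A state is *biseparable* if it is a mixture of states each separable across some cut. Otherwise it has GME. In $\rho^{\otimes n}$, each party holds its own $n$ systems. A *$k$-qubit state* has $k$ parties with one qubit each.

Let $T_S$ be the partial transpose on $S$, $D$ the quantum relative entropy in bits, and $h_2$ the binary entropy. Let $F(\rho,\tau)\coloneqq\|\sqrt\rho\sqrt\tau\|_1^2$, and let $\Phi^d\coloneqq\frac1d\sum_{i,j}|i\rangle\langle j|^{\otimes k}$ be the GHZ state. Set
$$
\mathcal T_S\coloneqq\{\tau\ge0:\|T_S(\tau)\|_1\le1\},\qquad \mathcal T\coloneqq\operatorname{conv}\bigcup_S\mathcal T_S .
$$
The GMRE [1, Theorem 1] and the hurricane entanglement [2] are, respectively,
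$$
R(\rho)=\min_{\tau\in\mathcal T}D(\rho\|\tau),\qquad R_{\mathrm H}(\rho)=\min_S\min_{\tau\in\mathcal T_S}D(\rho\|\tau).
$$
We write $R^\infty(\rho)\coloneqq\liminf_N R(\rho^{\otimes N})/N$.

A channel $\Lambda$ is completely PPT-preserving, or *PPT* for short, if $T_S\circ\Lambda\circ T_S$ is completely positive for every cut. This class contains LOCC and is closed under composition and classical control. It also contains every PPT channel acting on a subset of the parties. For $\mathcal O\in\{\mathrm{LOCC},\mathrm{PPT}\}$, let $E_{\mathcal O}(\rho)$ be the supremum of the rates $E$ for which channels in $\mathcal O$ map $\rho^{\otimes N}$ to $\Phi^{2^{\lfloor EN\rfloor}}$ with fidelity tending to one.

We use three facts from [1, Theorem 4, Proposition 6, Lemma 7]:

- $R$ does not increase under PPT channels.
- $R$ vanishes on biseparable states.
- If $F=F(\sigma,\Phi^d)\ge1/d$, then $R(\sigma)\ge F\log_2d-h_2(F)$.

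The first and third facts, together with the closure of each $\mathcal T_S$ under tensor powers, give
$$
E_{\mathrm{LOCC}}(\rho)\le E_{\mathrm{PPT}}(\rho)\le R^\infty(\rho)\le R_{\mathrm H}(\rho). \tag{1}
$$
For a $k$-qubit state all four quantities are at most $1$, because $\rho/2\in\mathcal T_S$ when $S$ is a single qubit.

We also use Hoeffding's inequality: the average of $n$ independent bits deviates from its mean by at least $\delta$ in a given direction with probability at most $e^{-2n\delta^2}$.

## III. States defined by congruences

We first allow parties of arbitrary dimension and call them *sites*. There is a root site $o$ and a set $V$ of other sites, so the cuts are the nonempty sets $S\subseteq V$.

**Definition 1.** A *check* is a triple $g=(\ell,w,j)$ with $\ell\ge2$, $w\colon V\to\mathbb Z_\ell$, and $j\in\mathbb Z_\ell\setminus\{0\}$. It *fires* on $S\subseteq V$ if
$$
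w(S)\coloneqq\sum_{v\in S}w(v)\equiv j\pmod\ell .
$$
Checks with $w=0$ never fire and are omitted.

**Lemma 2.** *Let $g=(\ell,w,j)$ be a check. Give one qubit to $o$ and an $\ell$-dimensional system to each site in the support of $w$. There are a state $\gamma_g$ and an operator $B_g$ on these systems with*
$$
\operatorname{Tr}[B_g\gamma_g]=\frac23+\frac1{3(\ell-1)},
$$
*such that the following hold for every $S\subseteq V$, including $S=\emptyset$:*

1. *$0\le T_S(B_g)\le I$.*
2. *If $g$ fires on $S$, then $T_S(B_g)\le\frac23I$.*
3. *If $g$ does not fire on $S$, then $\gamma_g$ is separable across $S$.*

*Proof.* See Appendix A. ∎

Like the states of Dür and Cirac [9], the states $\gamma_g$ use diagonal noise to select their entangled cuts. Here all cuts with the same value of $w(S)$ share the same noise, so the gap $1/(3(\ell-1))$ does not depend on the number of sites. The case $\ell=2$ includes the generalized Smolin states [10], [11].

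Now let $y$ be a random label with distribution $p$ on a finite set, and let $G_y$ be a finite list of checks for each $y$. Define
$$
\omega\coloneqq\sum_yp(y)\,|y\rangle\langle y|_o\otimes\bigotimes_{g\in G_y}\gamma_g. \tag{2}
$$
Each site stores its systems, through an isometry depending on $y$, in a fixed register of at least one qubit.

**Lemma 3.** *The state (2) has the following properties.*

1. *Suppose that for all labels $y_1,\dots,y_n$ there is a cut on which no check in $G_{y_1},\dots,G_{y_n}$ fires. Then $\omega^{\otimes n}$ is biseparable.*
2. *Suppose that all moduli are at most $q$ and that, for every cut, the expected number of checks in $G_y$ firing on it is at least $\mu>0$. Then $E_{\mathrm{PPT}}(\omega)\ge\mu/(20q^2)$.*

*Proof.* For the first claim, expand $\omega^{\otimes n}$ over label sequences. By Lemma 2, each term is separable across the cut given by the hypothesis.

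For the second claim, take $N$ copies. The root announces the labels and the sites undo the isometries. With probability tending to one, at least $0.9\mu N$ of the resulting checks fire on each cut. Fix such a label sequence, and put $\eta\coloneqq e^{-\mu N/(20q^2)}$.

Consider measuring $\{B_g,I-B_g\}$ on each state $\gamma_g$, with $B_g$ counted as outcome $1$. Accept if, for every cut, the average outcome over the checks firing on that cut is at least $\frac23+\frac1{6q}$. Let $M$ be the acceptance operator. By Hoeffding's inequality, the acceptance probability is at least $1-2^{|V|}\eta$.

The operator $T_S(M)$ describes the same rule applied to the measurements $\{T_S(B_g),I-T_S(B_g)\}$. These act on different tensor factors and have a product eigenbasis. Each eigenvalue of $T_S(M)$ is therefore the probability that certain independent bits pass the rule. The bits of the checks firing on $S$ have means at most $2/3$, so
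$$
0\le T_S(M)\le\eta I\quad\text{for every cut }S. \tag{3}
$$

We turn this test into a channel in the manner of [12], [13]. Let $\overline\Phi{}^d$ be the diagonal part of $\Phi^d$, and let $\Delta\coloneqq\Phi^d-\overline\Phi{}^d$. The operator $\Gamma_S\coloneqq|T_S(\Delta)|$ is diagonal with trace $d-1$. Define
$$
\Lambda(X)\coloneqq\frac1\nu\Big(\operatorname{Tr}[MX]\,\Phi^d+\operatorname{Tr}[(I-M)X]\,\overline\Phi{}^d+\eta\operatorname{Tr}[X]\sum_{S'}\Gamma_{S'}\Big),
$$
where $\nu=1+\eta(2^{|V|}-1)(d-1)$. This is a channel, and
$$
\begin{aligned}
\nu\,(T_S\circ\Lambda\circ T_S)(X)={}&\operatorname{Tr}[T_S(M)X]\,(\Gamma_S+T_S(\Delta))+\operatorname{Tr}[(\eta I-T_S(M))X]\,\Gamma_S\\
&+\operatorname{Tr}[X]\Big(\overline\Phi{}^d+\eta\sum_{S'\ne S}\Gamma_{S'}\Big).
\end{aligned}
$$
By (3), each term is completely positive, so $\Lambda$ is PPT. For $d=2^{\lfloor\mu N/(20q^2)\rfloor}$ we have $\eta d\to0$. The output fidelity is at least $(1-2^{|V|}\eta)/\nu$, which tends to one. ∎

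## IV. Lower bound on the number of copies

We use the standard local decoding of Reed–Muller codes along lines (see [14]). Let $m\ge4$, and let $q\ge4m^2$ be a prime power. Fix $H\subseteq\mathbb F_q$ with $|H|=\lfloor q/m\rfloor$. Let $\mathcal P$ be the space of functions $\mathbb F_q^m\to\mathbb F_q$ given by polynomials of degree less than $|H|$ in each variable. By interpolation, each function on $H^m$ has a unique extension in $\mathcal P$, and
$$
t\coloneqq\dim\mathcal P=|H|^m\ge\Big(\frac q{2m}\Big)^m\ge q^2. \tag{4}
$$
These polynomials have total degree at most $q-2$, and $\sum_{u\in\mathbb F_q}u^i=0$ for $0\le i\le q-2$. Hence every $f\in\mathcal P$ sums to zero on every line:
$$
f(x)=-\sum_{u\ne0}f(x+uv)\qquad(x,v\in\mathbb F_q^m,\ v\ne0). \tag{5}
$$
Up to scaling there are $r\coloneqq(q^m-1)/(q-1)$ directions $v$, and $q^{m-1}\le r\le2q^{m-1}$.

### A. Construction for PPT channels

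**Proposition 4.** *Let $m\ge4$, and let $q\ge4m^2$ be prime. There is a state $\omega$, whose sites hold at most $q^{m+5}$ qubits in total, such that $E_{\mathrm{PPT}}(\omega)\ge4^{-m}q^{-4}$ and $\omega^{\otimes n}$ is biseparable for all $n\le q^{2m-2}(2m)^{-m}$.*

*Proof.* Let $V$ contain one site over each point of $H^m$, $q-1$ sites over each other point of $\mathbb F_q^m$, and one further site $\star$. For $S\subseteq V$, let $f_S(x)\in\{0,\dots,q-1\}=\mathbb F_q$ be the number of sites of $S$ over $x$. Let
$$
A_S\coloneqq\{x\in H^m:f_S(x)=1\},\qquad s\coloneqq\lfloor t/(2q)\rfloor .
$$
By (4), $t/(4q)\ge m+1$, and so $s-m\ge t/(4q)$.

The label is $y=(c,U)$, where $c$ is uniform in the dual code $\mathcal P^\perp$ and $U$ is a uniform $m$-element subset of $H^m$. The list $G_y$ contains the following checks:
$$
\sum_xc(x)f_S(x)\equiv1\pmod q; \tag{6}
$$
$$
|A_S|-s\,\mathbf 1[\star\in S]\equiv j\pmod\ell\qquad\text{for all }1\le j<\ell\le q; \tag{7}
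$$
$$
-\sum_{x\in U}\sum_{u\ne0}f_S(x+uv)\equiv m\pmod q\qquad\text{for each of the }r\text{ directions }v. \tag{8}
$$
Each left side is linear in the indicator of $S$ and each right side is nonzero, as Definition 1 requires.

Call $S$ *regular* if $f_S\in\mathcal P$, $\star\in S$, and $|A_S|=s$. Every $s$-element set $A\subseteq H^m$ equals $A_S$ for some regular $S$. To see this, extend the indicator of $A$ to $f\in\mathcal P$, take $f(x)$ sites over each $x$, and add $\star$.

The checks (6) and (7) never fire on a regular cut. By (5), the left side of (8) equals $|U\cap A_S|$ on such a cut. Since $m<q$, all $r$ checks (8) fire if $U\subseteq A_S$, and none fires otherwise.

*Biseparability.* Consider any $n\le tq^{m-1}/2$ labels, with sets $U_1,\dots,U_n$. We apply the deletion argument of [15]. Select each point of $H^m$ independently with probability $1/q$, and then remove one point from each $U_i$ that was entirely selected. The expected number of remaining points is at least
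$$
\frac tq-\frac n{q^m}\ge\frac t{2q}\ge s .
$$
Thus some $s$-element set contains no $U_i$, and no check fires on a corresponding regular cut. By Lemma 3, $\omega^{\otimes n}$ is biseparable. By (4), this covers the stated range of $n$.

*Rate.* Let $S$ be a cut. There are three cases.

If $f_S\notin\mathcal P$, the left side of (6) is uniform in $\mathbb F_q$, so (6) fires with probability $1/q$.

Suppose that $f_S\in\mathcal P$ but $S$ is not regular. Then the integer on the left of (7) is nonzero. This is immediate if $\star\in S$. If $\star\notin S$, then $A_S=\emptyset$ would force $f_S=0$ and hence $S=\emptyset$. The integer has absolute value at most $q^m<2^q$, while $\operatorname{lcm}(1,\dots,q)\ge2^q$ for $q\ge7$ [16]. Some $\ell\le q$ therefore does not divide it, and one of the checks (7) always fires.

If $S$ is regular, the expected number of firing checks is
$$
r\,\frac{\binom sm}{\binom tm}\ge q^{m-1}\Big(\frac{s-m}t\Big)^m\ge\frac{4^{-m}}q .
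$$
Lemma 3 with $\mu=4^{-m}/q$ now gives the claimed rate, since $q\ge20$.

*Size.* For each $x\in U$, a given point has the form $x+uv$ with $u\ne0$ for at most one direction $v$. Each site of $V$ thus takes part in at most $1+\binom q2+m\le q^2$ checks and needs at most $q^3$ qubits. There are at most $q^{m+1}$ such sites. The root needs $1+\binom q2+r$ qubits for the checks and at most $\lceil(q^m+m^2)\log_2q\rceil$ for the label, which is at most $q^{m+1}$ altogether. The total is at most $q^{m+5}$. ∎

### B. Construction for LOCC

**Proposition 5.** *Let $m\ge4$, and let $q\ge4m^2$ be a power of two. There is a state $\omega$, whose sites hold at most $2q^m$ qubits in total, such that $E_{\mathrm{LOCC}}(\omega)\ge1/q$ and $\omega^{\otimes n}$ is biseparable for all $n<q^m(2m)^{-m}$.*

*Proof.* See Appendix B. ∎

**Remark 6.** Proposition 5 uses only the modulus $2$. The sets on which no check in a list fires then form a subspace of $\mathbb F_2^V$. If every cut is fired on by some check, at most $|V|$ labels already reduce this subspace to zero. Parity checks alone therefore cannot give a superlinear bound through Lemma 3.

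### C. Reduction to one qubit per party

**Lemma 7.** *Let $\mathcal O\in\{\mathrm{LOCC},\mathrm{PPT}\}$ and $0<\varepsilon\le1/100$. Let $\omega$ be a state whose sites hold at least one qubit each and $b$ qubits in total, and suppose that $E_{\mathcal O}(\omega)\ge1/\varepsilon$. For every $k\ge3b+2$ there is a $k$-qubit state $\rho$ with*
$$
E_{\mathcal O}(\rho)\ge1-3h_2(2\varepsilon),
$$
*such that $\rho^{\otimes n}$ is biseparable whenever $\omega^{\otimes n}$ is.*

*Proof.* See Appendix C. ∎

**Theorem 8.** *Let $\xi\coloneqq\sqrt{\log_2k\,\log_2\log_2k}$. There is an absolute constant $C$ such that, for all sufficiently large $k$, there are $k$-qubit states $\rho$ and $\rho'$ with the following properties:*

1. *$E_{\mathrm{PPT}}(\rho)\ge1-2^{-\xi/2}$, and $\rho^{\otimes n}$ is biseparable for all $n\le k^2\,2^{-C\xi}$.*
2. *$E_{\mathrm{LOCC}}(\rho')\ge1-2^{-\xi/2}$, and $(\rho')^{\otimes n}$ is biseparable for all $n\le k\,2^{-C\xi}$.*

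*Proof.* For the first claim, let $\kappa=2$, $\mathcal O=\mathrm{PPT}$, and let $q$ be prime. For the second, let $\kappa=1$, $\mathcal O=\mathrm{LOCC}$, and let $q$ be a power of two. In both cases choose $q\in[2^\xi,2^{\xi+2}]$, and let $m$ be the largest integer with $(4q)^{m+10}\le k$. Then $m=(1+o(1))(\log_2k)/\xi$. For large $k$ we have $m\ge4$, $q\ge\max\{4m^2,100\}$, and $m\log_2m=O(\xi)$.

Proposition 4 or 5 gives a state $\omega$ on at most $q^{m+5}$ qubits with $E_{\mathcal O}(\omega)\ge4^{-m}q^{-4}$. Its tensor powers are biseparable up to $q^{\kappa m-2}(2m)^{-m}$ copies.

Let $J\coloneqq4^mq^5$. The state $\omega^{\otimes J}$ has rate at least $q$ and occupies $b\le4^mq^{m+10}$ qubits, so $3b+2\le k$. Apply Lemma 7 to it with $\varepsilon=1/q$. For large $k$, the resulting $k$-qubit state has rate at least $1-3h_2(2/q)\ge1-2^{-\xi/2}$. Its $n$th tensor power is biseparable whenever
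$$
n\le\frac{q^{\kappa m-2}}{J(2m)^m}=\frac{q^{\kappa m-7}}{(8m)^m}.
$$
Finally, $k<(4q)^{m+11}$ implies $q^m\ge k\,2^{-O(\xi)}$, so the right side is at least $k^\kappa2^{-O(\xi)}$. ∎

Consequently, suppose that a bound $E_{\mathrm{PPT}}(\rho)\le\varphi_{k,n}(R(\rho^{\otimes n}))$ holds for all $k$-qubit states, with $n\le k^22^{-C\xi}$. Then $\varphi_{k,n}(0)\ge1-o(1)$, whereas the trivial bound is $1$. The same holds for $E_{\mathrm{LOCC}}$ when $n\le k\,2^{-C\xi}$, and hence for the probabilistic rate of [1], which is at least $E_{\mathrm{LOCC}}$.

## V. Upper bound on the number of copies

Let $F_S(\rho)\coloneqq\max_{\tau\in\mathcal T_S}F(\rho,\tau)$. We need two lemmas, both versions of known facts. The first is an instance of the superadditivity of measured divergences studied by Fang, Fawzi, and Fawzi [17]. The second adapts an inequality of Flammia and O'Donnell [18] to subnormalized operators.

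**Lemma 9.** *For every state $\rho$, cut $S$, and $n\ge1$, we have $F_S(\rho^{\otimes n})\le F_S(\rho)^n$.*

**Lemma 10.** *Let $\rho$ be a state in dimension $d_{\mathrm{tot}}$, let $\tau\ge0$ satisfy $\operatorname{Tr}\tau\le1$, and let $\eta\in(0,1)$. For $\sigma=(1-\eta)\tau+\eta I/d_{\mathrm{tot}}$,*
$$
D(\rho\|\sigma)\le\frac2{\ln2}\Big(3+\ln\frac{d_{\mathrm{tot}}}\eta\Big)\big(1-(1-\eta)F(\rho,\tau)\big).
$$

*Proof.* See Appendix D for both lemmas. ∎

**Theorem 11.** *For every $k$-partite state $\rho$ of total dimension $d_{\mathrm{tot}}$ and every $n\ge1$,*
$$
R^\infty(\rho)\le R_{\mathrm H}(\rho)\le\big(7+2\ln(n\,d_{\mathrm{tot}})\big)\,\frac{R(\rho^{\otimes n})+k}{n}. \tag{9}
$$

*Proof.* Let $\sum_Sp_S\tau_S$ attain $R(\rho^{\otimes n})$, where $p$ is a probability distribution and $\tau_S\in\mathcal T_S$. We use the standard inequalities $D\ge-\log_2F$ and $\operatorname{Tr}\sqrt{X+Y}\le\operatorname{Tr}\sqrt X+\operatorname{Tr}\sqrt Y$ for $X,Y\ge0$. Together with Cauchy–Schwarz and Lemma 9, they give
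$$
2^{-R(\rho^{\otimes n})}\le\Big(\sum_S\sqrt{p_SF(\rho^{\otimes n},\tau_S)}\Big)^2\le\sum_SF_S(\rho)^n\le2^{k-1}\max_SF_S(\rho)^n .
$$
There are thus a cut $S$ and a single-copy operator $\tau\in\mathcal T_S$ with
$$
F(\rho,\tau)\ge2^{-\delta},\qquad\delta\coloneqq\frac{R(\rho^{\otimes n})+k-1}n .
$$
Apply Lemma 10 with $\eta=(\ln2)/n$. The operator $\sigma$ lies in $\mathcal T_S$ by convexity, so $R_{\mathrm H}(\rho)\le D(\rho\|\sigma)$. Moreover,
$$
1-(1-\eta)2^{-\delta}\le\eta+\delta\ln2=(\ln2)\,\frac{R(\rho^{\otimes n})+k}n .
$$
Since $6-2\ln\ln2<7$, the claim follows. ∎

Theorem 11 bounds the number of copies needed to activate any state with $R_{\mathrm H}(\rho)>0$, that is, any state whose partial transpose fails to be positive on every cut. For qubits it matches the first part of Theorem 8 up to a factor $k^{o(1)}$.

**Corollary 12.** *Let $n_{\mathcal O}(k)$ be the least $n$ such that $\rho^{\otimes n}$ has GME for every $k$-qubit state with $E_{\mathcal O}(\rho)\ge1/2$. For all sufficiently large $k$,*
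$$
k^22^{-C\xi}\le n_{\mathrm{PPT}}(k)\le3k^2,\qquad k\,2^{-C\xi}\le n_{\mathrm{LOCC}}(k)\le3k^2 .
$$
*The bounds also hold if "has GME" is replaced by "has positive GMRE." The first pair also holds if $E_{\mathrm{PPT}}$ is replaced by $R^\infty$ or $R_{\mathrm H}$.*

*Proof.* The lower bounds follow from Theorem 8 and (1). For the upper bounds, (1) gives $R_{\mathrm H}(\rho)\ge1/2$ in every case. With $n=3k^2$ and $d_{\mathrm{tot}}=2^k$, inequality (9) yields
$$
R(\rho^{\otimes n})\ge\Big(\frac3{4\ln2}-1-o(1)\Big)k,
$$
which is positive for large $k$. Positive GMRE implies GME. ∎

## VI. Conclusion

For $k$ qubits, the regularized GMRE can be almost maximal while its first $k^{2-o(1)}$ terms are zero, and the exponent $2$ cannot be increased. Two gaps remain. The first is the factor $2^{O(\xi)}$, which in our construction comes mainly from the rate and locality of the Reed–Muller code. The second is the exponent for LOCC distillation, which we have only placed between $1$ and $2$.

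## Appendix A: Proof of Lemma 2

Let $W\ne\emptyset$ be the support of $w$. For $a\in\mathbb Z_\ell^W$, write $\Sigma a\coloneqq\sum_va_v$. For $h\in\mathbb Z_\ell$, define
$$
Q_h\coloneqq\sum_{\Sigma a=h}|0,a\rangle\langle0,a|+\sum_{\Sigma a=-h}|1,a+w\rangle\langle1,a+w|,
$$
where the first entry is the qubit of $o$. These are mutually orthogonal diagonal projectors of equal rank, and they sum to $I$. Define also
$$
\Xi\coloneqq\sum_{\Sigma a=0}\big(|0,a\rangle\langle1,a+w|+|1,a+w\rangle\langle0,a|\big).
$$
Let $w_S$ agree with $w$ on $S$ and vanish elsewhere. Then
$$
T_S\big(|0,a\rangle\langle1,a+w|\big)=|0,a+w_S\rangle\langle1,a-w_S+w| .
$$
Hence $T_S(\Xi)$ exchanges the basis vectors of $Q_{w(S)}$ in pairs and annihilates all other basis vectors. In particular,
$$
T_S(\Xi)^2=Q_{w(S)},\qquad-Q_{w(S)}\le T_S(\Xi)\le Q_{w(S)}. \tag{A.1}
$$

Set
$$
\gamma_g\coloneqq\frac{I-Q_j+\Xi}{(\ell-1)\operatorname{Tr}Q_0},\qquad B_g\coloneqq\frac{2I+\Xi-Q_j}3 .
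$$
Since $j\ne0$ and $\operatorname{Tr}\Xi=0$, (A.1) with $S=\emptyset$ shows that $\gamma_g$ is a state. The identity $\operatorname{Tr}[(\Xi-Q_j)(I-Q_j+\Xi)]=\operatorname{Tr}Q_0$ gives the stated value of $\operatorname{Tr}[B_g\gamma_g]$. Claims 1 and 2 follow from (A.1), because $T_S(Q_j)=Q_j$.

For claim 3, let $h=w(S)\ne j$.

Suppose first that $h\ne0$. For each $a$ with $\Sigma a=0$, factor across the cut as $|0,a\rangle=|\alpha_0\rangle|\beta_0\rangle$ and $|1,a+w\rangle=|\alpha_1\rangle|\beta_1\rangle$, with the $\beta$ vectors on $S$. Then
$$
|\alpha_0\rangle|\beta_1\rangle=|0,a+w_S\rangle,\qquad|\alpha_1\rangle|\beta_0\rangle=|1,a-w_S+w\rangle .
$$
Consider the product vectors
$$
|\psi_{a,\theta}\rangle=(|\alpha_0\rangle+e^{i\theta}|\alpha_1\rangle)\otimes(|\beta_0\rangle+e^{-i\theta}|\beta_1\rangle).
$$
Averaging $|\psi_{a,\theta}\rangle\langle\psi_{a,\theta}|$ over $\theta$ and summing over $a$ gives $Q_0+Q_h+\Xi$, which is therefore separable. The remainder $I-Q_j-Q_0-Q_h$ is diagonal and positive semidefinite, so $\gamma_g$ is separable.

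Now suppose that $h=0$. On the systems in $S\cap W$, the unitary shift by $w_S$ preserves the sum of the entries. It thus has a common orthonormal eigenbasis with the projectors onto the values of that sum. The operators $Q_j$ and $\Xi$ act on $S\cap W$ only through these projectors, the shift, and its inverse. Hence $\gamma_g$ is block diagonal with respect to this basis, and so it is separable. ∎

## Appendix B: Proof of Proposition 5

Let $V=\mathbb F_q^m$ and $K=q^m$. The label is a uniform point $x\in V$. For each of the $r$ lines $L$ through $x$, the list $G_x$ contains the check
$$
|S\cap(L\setminus\{x\})|\equiv1\pmod2 .
$$
These punctured lines are disjoint, so each site of $V$ needs one qubit. The root needs $r+m\log_2q\le K$ qubits.

*Biseparability.* The line–point incidence matrix has the same rank over $\mathbb F_2$ as over its extension $\mathbb F_q$. By (5), its kernel over $\mathbb F_q$ contains $\mathcal P$. The sets meeting every line in an even number of points thus form a binary vector space of dimension at least $t$. Given $n<t$ labels, this space contains a nonempty set $S$ that avoids all of them. None of their checks fires on $S$. Lemma 3 and (4) give the claim.

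*Rate.* The protocol is a form of the superactivation of Smolin states [19]. In this paragraph and the next, $X_A$ and $Z_A$ denote products of Pauli operators over the sites in $A$. A punctured line $W$ has odd size $q-1$. The state of Appendix A for $W$ is therefore proportional to
$$
(I+X_{W\cup\{o\}})(I+Z_{W\cup\{o\}}).
$$
The indicators of punctured lines span $\mathbb F_2^V$. Indeed, puncturing one line at two different points and adding the indicators produces any vector of weight two, and a single punctured line has odd weight.

Take a basis $W_1,\dots,W_K$ of punctured lines, with one state for each. Every site, including $o$, prepares a new qubit in $|+\rangle$ and applies a CNOT from it to each of its shares. Afterwards the joint state is stabilized by
$$
X^{\mathrm{new}}_{V\cup\{o\}}\prod_iX^{(i)}_{W_i\cup\{o\}},\qquad X^{(i)}_{W_i\cup\{o\}},\qquad Z^{\mathrm{new}}_{W_i\cup\{o\}}Z^{(i)}_{W_i\cup\{o\}},
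$$
where $(i)$ marks the shares of the $i$th state. The sites measure all shares in the computational basis and announce the results. The new qubits are then stabilized by $X_{V\cup\{o\}}$ and, with known signs, by the $K$ independent operators $Z_{W_i\cup\{o\}}$. The latter generate all even-weight $Z$ strings on the $K+1$ qubits. Local bit flips therefore produce $\Phi^2$.

The affine group $\mathcal G$ of $\mathbb F_q^m$ maps such bases to bases and is transitive on the $Kr$ pairs $(x,L)$ with $x\in L$. The $|\mathcal G|$ images of our basis, counted with multiplicity, thus use each pair exactly $|\mathcal G|/r$ times and yield $|\mathcal G|$ GHZ states. With probability tending to one, $N$ copies of $\omega$ supply $(1-o(1))N/K$ states for every pair. Hence $E_{\mathrm{LOCC}}(\omega)\ge r/K\ge1/q$. ∎

## Appendix C: Proof of Lemma 7

Replace each site $v$, holding $b_v$ qubits, by a *block* of $3b_v$ one-qubit parties: $b_v$ carriers, $b_v$ leaders, and $b_v$ recorders. Index each of the three groups by $\mathbb Z_{b_v}$. Add the remaining $k-3b\ge2$ parties to one block, and call two of them $\alpha$ and $\beta$. Define
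$$
\rho\coloneqq(1-2\varepsilon)\rho_0+\varepsilon\rho_1+\varepsilon\rho_2
$$
as follows, with all unmentioned qubits in $|0\rangle$.

- In $\rho_0$, each block holds a GHZ state on all of its parties.
- In $\rho_1$, the carriers hold $\omega$, and $\alpha\beta$ hold $|01\rangle$.
- In $\rho_2$, each block has a uniform $z_v\in\mathbb Z_{b_v}$, written classically on its recorders. Carrier $i$ shares an ebit with leader $i+z_v$, and $\alpha\beta$ hold $|10\rangle$.

If each block is treated as one party, then $\rho$ is obtained from $\omega$ by local operations and shared randomness. Every cut between blocks is a cut of the $k$ parties. Biseparability of $\omega^{\otimes n}$ therefore implies that of $\rho^{\otimes n}$.

We now distill from $N$ copies of $\rho$, using some extra copies in the first step. All error probabilities tend to zero as $N\to\infty$ with the other parameters fixed.

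*Step 1: Ebits for $\alpha\beta$.* On an extra copy, the other parties in the block of $\alpha$ and $\beta$ measure Pauli $X$. Party $\alpha$ applies $Z$ if the product of the outcomes is $-1$. This leaves $\alpha\beta$ in a Bell-diagonal state with eigenvalues $1-2\varepsilon,\varepsilon,\varepsilon,0$, whose entropy is less than $1/2$. Hashing distills a Bell-diagonal state at rate one minus its entropy [20]. Hence $2h_2(2\varepsilon)N$ extra copies supply the ebits for Step 2.

*Step 2: Sorting the copies.* The computational-basis parity of $\alpha\beta$ is even in $\rho_0$ and odd in $\rho_1$ and $\rho_2$. The $N$ parities form a string of independent bits of mean $2\varepsilon$. As in the breeding protocol (see [20]), the sum of any subset of these bits can be learned with one ebit. Both parties apply CNOTs from the chosen copies to their halves of the ebit, measure these halves, and compare. The state of the ebit changes only through the sum, so no term of the mixture is disturbed.

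By random linear hashing, $(h_2(2\varepsilon)+o(1))N$ such sums determine the string. On the odd copies, measuring $\alpha$ distinguishes $\rho_1$ from $\rho_2$, and in $\rho_2$ the recorders announce each $z_v$. The parties now have:

- $(1-2\varepsilon-o(1))N$ copies of $\rho_0$;
- $(\varepsilon-o(1))N$ copies of $\omega$ on the carriers;
- $(\varepsilon/b_v-o(1))N$ ebits for every carrier–leader pair in block $v$.

*Step 3: Distillation among leaders.* Divide the copies of $\omega$ equally among the $\prod_vb_v$ ways of choosing one leader per block. In each copy, the carriers teleport their qubits to the chosen leader of their block. A leader of block $v$ is chosen for a fraction $1/b_v$ of the copies, so the ebits suffice after $o(N)$ copies are discarded. Each tuple of leaders runs the $\mathcal O$ protocol for $\omega$. Since $E_{\mathcal O}(\omega)\ge1/\varepsilon$, this gives $(1-o(1))N$ GHZ states in total, each with one party in every block.

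*Step 4: Merging.* Two GHZ states with exactly one common party can be merged by LOCC. That party applies a CNOT between its two qubits and measures the target, and the other holders of the target state correct by bit flips. Doing this in every block combines a GHZ state from Step 3 with a copy of $\rho_0$ into a GHZ state of all $k$ parties.

The rate is at least
$$
\frac{1-2\varepsilon}{1+2h_2(2\varepsilon)}\ge1-3h_2(2\varepsilon),
$$
where we used $2\varepsilon\le h_2(2\varepsilon)$. ∎

## Appendix D: Proofs of Lemmas 9 and 10

*Proof of Lemma 9.* For $\tau\ge0$, Alberti's formula [21] states that
$$
2\sqrt{F(\rho,\tau)}=\inf_{X>0}\big(\operatorname{Tr}[\rho X^{-1}]+\operatorname{Tr}[\tau X]\big).
$$
If $\tau$ is Hermitian but not positive semidefinite, the infimum is $-\infty$. We may therefore compute $2\sqrt{F_S(\rho)}$ by maximizing the right side over all Hermitian $\tau$ with $\|T_S(\tau)\|_1\le1$. This set is compact and convex, and the objective is continuous, affine in $\tau$, and convex in $X$. The minimax theorem gives
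$$
2\sqrt{F_S(\rho)}=\inf_{X>0}\big(\operatorname{Tr}[\rho X^{-1}]+\|T_S(X)\|_\infty\big).
$$
Optimizing the scale of $X$ yields $F_S(\rho)=\inf_{X>0}\operatorname{Tr}[\rho X^{-1}]\,\|T_S(X)\|_\infty$. Inserting $X^{\otimes n}$ into this formula for $\rho^{\otimes n}$ proves the lemma. ∎

*Proof of Lemma 10.* We first show that, for $\Omega\ge1$ and $0\le x\le\Omega$,
$$
x\ln x-x+1\le(3+\ln\Omega)(\sqrt x-1)^2. \tag{D.1}
$$
Put $z=\sqrt x$ and use $\ln z\le z-1$. For $z\le1$, the left side is at most $(2z+1)(z-1)^2\le3(z-1)^2$. For $z\ge1$, writing $z^2=(z-1)^2+2z-1$ bounds it by
$$
(z-1)^2\ln x+2(2z-1)(z-1)-z^2+1=(3+\ln x)(z-1)^2 .
$$

Take spectral decompositions $\rho=\sum_ia_i|e_i\rangle\langle e_i|$ and $\sigma=\sum_jb_j|f_j\rangle\langle f_j|$. Then $a_i/b_j\le\Omega\coloneqq d_{\mathrm{tot}}/\eta$. Apply (D.1) to $x=a_i/b_j$, multiply by $b_j|\langle e_i|f_j\rangle|^2$, and sum over $i$ and $j$:
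$$
(\ln2)D(\rho\|\sigma)-1+\operatorname{Tr}\sigma\le(3+\ln\Omega)\big(1+\operatorname{Tr}\sigma-2\operatorname{Tr}[\sqrt\rho\sqrt\sigma]\big).
$$
Because $\operatorname{Tr}\sigma\le1$, it follows that
$$
(\ln2)D(\rho\|\sigma)\le2(3+\ln\Omega)\big(1-\operatorname{Tr}[\sqrt\rho\sqrt\sigma]\big).
$$
Finally, Hölder's inequality gives
$$
\|\sqrt\rho\sqrt\sigma\|_1\le\|\rho^{1/4}\|_4\,\|\rho^{1/4}\sigma^{1/4}\|_2\,\|\sigma^{1/4}\|_4\le\sqrt{\operatorname{Tr}[\sqrt\rho\sqrt\sigma]} .
$$
Since $\sigma\ge(1-\eta)\tau$, we obtain $\operatorname{Tr}[\sqrt\rho\sqrt\sigma]\ge F(\rho,\sigma)\ge(1-\eta)F(\rho,\tau)$, which proves the lemma. ∎
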